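# PRECONDITIONERS THAT CAN BE SQUARED: LINEAR COST FOR ELLIPTIC AND STOKES PROBLEMS WITH ROUGH COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schur complement preconditioners for PDE-constrained optimization need an approximation of the PDE matrix that stays accurate when it is squared. An inner iteration that contracts in the Euclidean norm provides one. We show that such an iteration exists at linear cost without any elliptic regularity.

We treat symmetric diffusion, elasticity and Stokes problems with Dirichlet conditions and measurable coefficients of bounded contrast, on quasi-uniform meshes of a Lipschitz polytope. Stokes elements must have a local Fortin operator. Let $A$ be the finite element matrix, of order $N$, scaled to have entries of order one. For any fixed $\eta$ and $M$ we construct a matrix whose entries differ from those of the (pseudo)inverse of $A$ by at most $\eta(1+\text{distance}/h)^{-M}$. It is applied in $O(N)$ operations with $O(\log N)$ digits, after a set-up of polylogarithmically many solves and nearly linear further work.

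This gives linear-cost Schur complement approximations for elliptic control, uniformly in the regularization parameter, and for Stokes control with pressure weight of order $h^2$. A second construction also takes $O(N)$ operations and covers any fixed pressure weight, but needs polylogarithmically many digits.

## 1. Introduction

Consider a slow viscous flow in a domain $\Omega\subset\mathbb R^d$, to be steered by a body force $u$ towards a target velocity $\hat v$ and a target pressure $\hat p$. With viscosity $a(x)$ and $L^2$ norms, the problem is

$$
\min\ \tfrac12\|v-\hat v\|^2+\tfrac\delta2\|p-\hat p\|^2+\tfrac\beta2\|u\|^2 \tag{1.1}
$$

subject to $-\operatorname{div}(a\nabla v)+\nabla p=u$ and $\operatorname{div}v=0$ in $\Omega$, and $v=0$ on $\partial\Omega$. A stable mixed discretization with mesh size $h$ leads to the optimality matrix

$$
\begin{bmatrix}\mathcal Q&0&\mathcal K\\0&\beta Q_v&-\widehat Q^T\\ \mathcal K&-\widehat Q&0\end{bmatrix},\qquad
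\mathcal K=\begin{bmatrix}K&B^T\\B&0\end{bmatrix}. \tag{1.2}
$$

Here $Q_v$ and $Q_p$ are mass matrices, $\mathcal Q=\operatorname{diag}(Q_v,\delta Q_p)$ and $\widehat Q=[Q_v\ 0]^T$. The Schur complement is

$$
S=\mathcal K\mathcal Q^{-1}\mathcal K+\beta^{-1}\operatorname{diag}(Q_v,0).
$$

Rees and Wathen [23] precondition (1.2) by approximating the first term of $S$. The difficulty is that the square of a good preconditioner need not be a good preconditioner for the square [28]. Braess and Peisker [9] gave a sufficient condition. For symmetric $A$,

$$
\|I-AG\|_2\le\eta<1\quad\Longrightarrow\quad \lambda(GG^TA^2)\subset[(1-\eta)^2,(1+\eta)^2]. \tag{1.3}
$$

Standard inner iterations contract in an energy norm, and converting to the Euclidean norm costs a factor $h^{-1}$. The inner solves of [23] must therefore become more accurate as the mesh is refined. In one experiment there with fixed inner work, the iteration count grows from 29 to 179 over four meshes. The general remedy is to take $O(\log N)$ inner iterations, which gives up linear cost.

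We show that the logarithm can be removed, even for coefficients with no smoothness, periodicity or statistical structure. Under the assumptions of Section 2, Theorem 2.6 gives a symmetric $G$ with

$$
|(A^\dagger-G)_{ij}|\le\eta\,(1+|x_i-x_j|/h)^{-M} \tag{1.4}
$$

that is applied in $O(N\log^d(2/\eta))$ operations. Here $A$ is the scaled PDE matrix, $A^\dagger$ is its pseudoinverse and the $x_i$ are the nodes. Since $\|A^\dagger\|_2$ can be of order $h^{-2}$, this is a relative accuracy of order $h^2$ at linear cost.

For the Stokes equations, our scaling corresponds to $\delta$ of order $h^2$. Theorem 2.8 reaches any polynomial accuracy in $O(N)$ operations, and so covers any fixed $\delta$, but it uses polylogarithmically many digits. Both operation counts refer to one application, after a set-up that is not itself of linear cost.

Section 2 constructs the approximations. Section 3 applies them to the forward problem and to control problems.

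## 2. Solution methods

Let $\Omega$ be a bounded connected Lipschitz polytope in $\mathbb R^d$, $d\ge2$, with a shape-regular, quasi-uniform mesh of simplices or parallelepipeds. Throughout this section we rescale lengths so that $h=1$. Then $\Omega$ lies in a cube $\Omega_0$ whose side $n$ is a power of two, with $N\asymp n^d$. Distances between points are measured in the maximum norm, and functions are extended by zero outside $\Omega$.

Let $V\subset H_0^1$ be a scalar or vector Lagrange space of fixed degree. Let $a(x)$ be a measurable field of symmetric linear maps on gradient matrices, with

$$
\kappa^{-1}|\mathsf E\xi|^2\le a(x)\xi:\xi\le\kappa|\mathsf E\xi|^2. \tag{2.1}
$$

Here $\mathsf E$ is either the identity or symmetrization. In both cases Korn's inequality $\|\nabla w\|\le\sqrt2\|\mathsf E\nabla w\|$ holds on $H_0^1$. We take $A$ to be the nodal matrix of the form

$$
\int a\nabla v:\nabla w+\tau\,v\cdot w-p\operatorname{div}w-q\operatorname{div}v,\qquad (v,p),(w,q)\in V\times P, \tag{2.2}
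$$

in one of two cases.

* **Elliptic case.** $P=\{0\}$ and $0\le\tau\le1$.
* **Stokes case.** $\tau=0$, and $P$ is a continuous or discontinuous Lagrange space. There is a *local Fortin operator* $F:H_0^1\to V$. This means that $\|\nabla Fw\|\le C\|\nabla w\|$, that $\int q\operatorname{div}(Fw-w)=0$ for $q\in P$, and that $F$ enlarges supports by a bounded distance.

For $\mathbf P_2$–$\mathbf P_1$ elements, such an operator is constructed in [12] under a mild mesh condition. For $\mathbf Q_2$–$\mathbf Q_1$ elements on the meshes of [23], it is obtained by correcting a local quasi-interpolant on each stable $2\times2$ macroelement [14].

In the Stokes case the kernel of $A$ is spanned by the constant pressure vector $e$. In the elliptic case we put $e=0$. We write $\Pi$ for the orthogonal projector onto $e^\perp$. Standard stability estimates give $\|A\|_2\le C$ and $\|A^\dagger\|_2\le Cn^2$.

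Constants $C,c>0$ may depend on the unscaled domain, $\kappa$, the element, the mesh and Fortin constants, and $M$. They are independent of $N$, $\tau$, $\eta$ and the particular coefficient.

We comment on earlier work before giving the construction. With full regularity, multigrid W-cycles with enough smoothing contract in $L^2$ [17]. For rough coefficients, Bebendorf and Hackbusch [4] showed that well-separated blocks of the inverse have low numerical rank. See [7, 15] for further results, and [21, 25] for sparse multiresolution factorizations. At relative accuracy $h^2$, the costs proved in these papers carry powers of $\log N$. Other solvers for Stokes control, which do not address (1.3), are given in [13, 27, 30].

Our $G$ is an $\mathcal H^2$-matrix of variable rank, a format introduced by Sauter [24] for smooth kernels, and we compute its bases in the manner of [8]. The new ingredient is the rank bound. The basis of a small box has to represent the influence of each distant source more accurately the farther away that source is. We show that boundedly many vectors suffice on average.

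The proof combines several known ideas:

* the subadditive energies of Dal Maso and Modica [11], as used by Armstrong and Smart [1];
* the counting of exceptional scales in quantitative differentiation [10];
* the compactness method of Avellaneda and Lin [2];
* a three-annulus argument in the style of Simon [26].

Multipole expansions in stationary random media are studied in [5]. Our bases depend on the coefficient globally. Ye [29] gives an obstruction for multiscale spaces built from local information alone.

### 2.1. Local estimates

In this section $u=(v,p)$ denotes a finite element pair or its coefficient vector. We call $u$ *source-free* in an open set $U$ if (2.2) vanishes for all test pairs supported in $U$. Write $\|\cdot\|_U$ for the $L^2(U)$ norm, and put

$$
[\![u]\!]_{U,\rho}^2=\|\nabla v\|_U^2+(\tau+\rho^{-2})\|v\|_U^2+\|p\|_U^2 .
$$

In the Stokes case we also use the mechanical pressure $p^*=p-d^{-1}\operatorname{tr}(a\nabla v)$. All pressure terms are omitted in the elliptic case.

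Let $\mathcal I$ denote nodal interpolation. Suppose that $|D^i\varphi|\le C\rho^{-i}$ for $i\le2$, with $\rho\ge1$. On each element we have the superapproximation estimates [20]

$$
\|\varphi v-\mathcal I(\varphi v)\|_{H^1}\le C(\rho^{-1}\|\nabla v\|+\rho^{-2}\|v\|),\qquad
\|\varphi p-\mathcal I(\varphi p)\|\le C\rho^{-1}\|p\|. \tag{2.3}
$$

Let $\square$ be a cube of half-side $\rho\le n$ that meets $\Omega$, and let $\Lambda\square$ denote its concentric dilate. For a fixed $\Lambda\ge8$ there is a polyhedral domain $D$ with

$$
\square\cap\Omega\subset D\subset\tfrac\Lambda8\square\cap\Omega,\qquad |D|\asymp\rho^d,
$$

on which the divergence has a uniformly bounded right inverse $L^2_0(D)\to H_0^1(D)$ [16, Section III.3]. We take $D=\square$ if $\square\subset\Omega$. Otherwise we take the part of a Lipschitz coordinate box lying in $\Omega$, or $\Omega$ itself if $\rho\ge cn$.

Suppose that $u$ is source-free in $\Lambda\square$ and that $\rho$ exceeds a fixed constant. Put $E=[\![u]\!]_{\Lambda\square,\rho}$. Choose a cutoff $\psi$ equal to one on $\frac\Lambda4\square$ and supported in $\frac\Lambda2\square$, and test with $(\mathcal I(\psi^2v),-\mathcal I(\psi^2p))$. The two terms $\psi^2p\operatorname{div}v$ cancel, and by (2.3) the interpolation errors contribute at most $C\rho^{-1}E^2$. Korn's inequality for $\psi v$ then gives

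$$
\|\nabla v\|^2_{\frac\Lambda4\square}+(\tau+\rho^{-2})\|v\|^2_{\frac\Lambda4\square}
\le C\rho^{-1}E\big(\|v\|_{\frac\Lambda2\square}+E\big). \tag{2.4}
$$

For the pressure, let $\bar p$ be the mean of $p$ on $D$. Solve $\operatorname{div}w=p-\bar p$ in $H_0^1(D)$ and test with $Fw$. This gives

$$
\|p-\bar p\|_D\le C\|\nabla v\|_{\frac\Lambda4\square}. \tag{2.5}
$$

The means of $p$ and $p^*$ on $D$ differ by at most $C\rho^{-d/2}\|\nabla v\|_D$, so either can be used to control $\bar p$.

Now divide $\frac\Lambda2\square$ into congruent subcubes $\omega$ of side about $\theta'\rho$. By Poincaré's inequality, $\rho^{-1}\|v\|_{\frac\Lambda2\square}$ is at most $C\theta'E$ plus a term involving only the means of $v$ on the subcubes. We insert this into (2.4) and use Young's inequality, with $\theta'$ small and $\rho$ large. If $\rho$ is bounded, we simply list all the coefficients of $u$ on the elements meeting $\square$. This proves the following.

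**Lemma 2.1.** *Let $0<\theta<1$ and $1\le\rho\le n$. There is a matrix $Y_\square$, with at most $C_\theta$ columns and norm at most $C_\theta$, such that every $u$ that is source-free in $\Lambda\square$ satisfies*

$$
[\![u]\!]_{\square,\rho}\le\theta[\![u]\!]_{\Lambda\square,\rho}+\|Y_\square^Tu\|_2 .
$$

*For $\rho\ge\rho_\theta$, the entries of $Y_\square^Tu$ are fixed multiples of $\rho^{-1-d/2}\int_\omega v$ and $\rho^{-d/2}\int_Dp$. One may use $p^*$ in place of $p$.*

We iterate this estimate as in [4]. Fix a power of two $\ell_0\ge4\Lambda$. Let $\ell_0\le\ell\le n$, let $U$ have diameter at most $C\ell$, and let $U^+$ be its $\ell/4$-neighbourhood. Given an integer $J\ge1$, put $\rho=\ell/(32\Lambda J)$.

If $\rho<1$, only $CJ^d$ coefficients affect $u$ on $U$, and we list them. Otherwise, tile space with cubes of half-side $\rho$, and let $U_i$ be the $2\Lambda\rho i$-neighbourhood of $U$. Collect in $Y$ the matrices $Y_\square$ of the cubes meeting $U_{J-1}$. The dilated cubes have bounded overlap, so for a fixed small $\theta$,

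$$
[\![u]\!]_{U_i,\rho}\le\tfrac12[\![u]\!]_{U_{i+1},\rho}+\|Y^Tu\|_2,\qquad 0\le i<J.
$$

An inverse inequality and a rescaling of $Y$ give:

**Lemma 2.2.** *There is a matrix $Y$, supported on nodes in $U^+$, with at most $CJ^d$ columns and norm at most $C\ell$, such that every $u$ that is source-free in $U^+$ satisfies*

$$
\|u\|_U\le C\ell\,2^{-J}\|u\|_{U^+}+\|Y^Tu\|_2 .
$$

Using Lemma 2.2 directly to reach accuracy $N^{-c}$ requires $J\asymp\log N$. The next two subsections avoid this.

### 2.2. Homogenization at most scales

Let $\Xi$ be the space of all gradient matrices in the elliptic case, and of trace-free matrices in the Stokes case. For a cube $R\subset\Omega$, let $Z(R)$ consist of the $w\in V$ that vanish outside $R$ and satisfy $\int q\operatorname{div}w=0$ for all $q\in P$. Define a symmetric map $\bar a_R$ on $\Xi$ by

$$
\bar a_R\xi:\xi=\min_{w\in Z(R)}\frac1{|R|}\int_Ra(\xi+\nabla w):(\xi+\nabla w),
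$$

and call the minimizer $w_{R,\xi}$. Jensen's inequality and the choice $w=0$ show that $\bar a_R$ satisfies (2.1) on $\Xi$. By the Euler–Lagrange equation, $\bar a_R\xi$ is the orthogonal projection onto $\Xi$ of the mean of $a(\xi+\nabla w_{R,\xi})$ over $R$.

Divide $R$ into $2^{kd}$ congruent subcubes $R'$, and let $\langle\cdot\rangle$ denote the average over them. The function $w'=\sum w_{R',\xi}$ belongs to $Z(R)$, so Pythagoras' theorem gives

$$
\frac1{|R|}\int_Ra\nabla(w'-w_{R,\xi}):\nabla(w'-w_{R,\xi})=(\langle\bar a_{R'}\rangle-\bar a_R)\xi:\xi .
$$

In particular, $\langle\bar a_{R'}\rangle-\bar a_R$ is positive semidefinite. Put

$$
\Phi(R)=\operatorname{tr}(\bar a_R+\bar a_R^2),\qquad \Delta_k(R)=\langle\Phi(R')\rangle-\Phi(R).
$$

Then

$$
\Delta_k(R)=\operatorname{tr}\big[(I+2\bar a_R)(\langle\bar a_{R'}\rangle-\bar a_R)\big]+\big\langle\|\bar a_{R'}-\bar a_R\|_F^2\big\rangle .
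$$

Both terms are nonnegative. Hence, for $|\xi|\le1$,

$$
|R|^{-1}\|\nabla(w'-w_{R,\xi})\|^2+\big\langle\|\bar a_{R'}-\bar a_R\|_F^2\big\rangle\le C\Delta_k(R). \tag{2.6}
$$

Call $R$ *$k$-good* if $R\subset\Omega$ and $\Delta_k(R)\le1/k$. Call it *$k$-bad* if it meets $\Omega$ and is not $k$-good. We now count the bad cubes of a dyadic grid.

For $R_0\subset\Omega$, let $\phi_i$ be the average of $\Phi$ over the $i$th generation of its dyadic subcubes. The sequence $\phi_i$ is nondecreasing and bounded. Therefore

$$
\sum_{R\subset R_0}|R|\Delta_k(R)=|R_0|\sum_{i\ge0}(\phi_{i+k}-\phi_i)\le Ck|R_0| .
$$

For a general dyadic cube $R_0$, apply this to its maximal subcubes contained in $\Omega$. The cubes of generation $i$ that meet the Lipschitz boundary have total volume at most $C2^{-i}|R_0|$. We have shown:

**Lemma 2.3.** *In any dyadic grid, the $k$-bad cubes contained in a cube $R_0$ have total volume at most $Ck^2|R_0|$, summed over all sizes.*

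### 2.3. Decay of the far field

Put $\mu=M+d/2$, fix an integer $\gamma\ge\mu+2$, and set $s=\gamma+(d-1)/2$. For $x\in\Omega_0$, define shells and weighted norms

$$
S_j=\{y:2^j\le|y-x|<2^{j+1}\},\qquad \alpha_j=2^{sj}[\![u]\!]_{S_j,2^j}.
$$

Let $\ell_0\le2^j\le n$. Cover $S_j$ by boundedly many cubes of half-side $2^j/(4\Lambda)$ centred in $S_j$, using the same pattern for every $x$ and $j$. Apply Lemma 2.1 to these cubes, in the version with $p^*$ and with a small fixed $\theta$. If $u$ is source-free in $\{|y-x|>2^{j-1}\}$, we obtain

$$
\alpha_j\le\tfrac14\max_{|i-j|\le1}\alpha_i+2^{sj}\|Y_j^Tu\|_2, \tag{2.7}
$$

where $Y_j$ has at most $C$ columns.

Let $m\ge3$ be an integer, to be fixed below. Call $j$ *regular at $x$* if

$$
2^{sj}\|Y_j^Tu\|_2\le\tfrac14\max_{|i-j|\le m}\alpha_i \tag{2.8}
$$

for every $u$ that is source-free in $\{|y-x|>2^{j-m}\}$.

We claim that, for a suitable $m$ and all sufficiently large $k$, the scale $j$ is regular at $x$ whenever

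$$
2^j\ge k,\qquad 4^j\tau\le1/k,\qquad \{|y-x|<2^{j+m+2}\}\subset R \tag{2.9}
$$

for some $k$-good cube $R$ of side $2^{j+m+5}$.

Suppose not, and take counterexamples along a sequence $k\to\infty$. The meshes and coefficients may vary with $k$. Replace $(v,p)$ by $(2^{-j}v(x+2^jy),p(x+2^jy))$, so that $x=0$ and $j=0$. The mesh size and the reaction coefficient now tend to zero. Normalize so that $\max_{|i|\le m}\alpha_i=1$.

On $U=\{2^{-m}<|y|<2^{m+1}\}$, a subsequence satisfies

$$
v_k\rightharpoonup v\ \text{ in }H^1,\qquad p_k^*\rightharpoonup p^*\ \text{ in }L^2,\qquad \sigma_k:=a\nabla v_k-p_kI\rightharpoonup\sigma\ \text{ in }L^2 .
$$

Testing with interpolants of smooth functions gives $\operatorname{div}\sigma=0$. In the Stokes case it also gives $\operatorname{div}v=0$.

*Identification of the limit.* We use oscillating test functions [19]. Pass to a subsequence with $\bar a_R\to\bar a$. Fix $\xi\in\Xi$ and put $\zeta_k(y)=\xi y+w_{R,\xi}(y)$.

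The function $w'$ in (2.6) is bounded in $H^1$ and vanishes on the faces of cubes whose sides tend to zero. It therefore tends to zero in $L^2$. By (2.6), $\zeta_k\rightharpoonup\xi y$ in $H^1(U)$. By (2.6) and the formula for the mean flux on each $R'$, the projection of $a\nabla\zeta_k$ onto $\Xi$ converges weakly to $\bar a\xi$.

In the Stokes case, the constraint defining $Z(R)$ has a Lagrange multiplier $\pi_k\in P$. After a constant is subtracted, the argument for (2.5) bounds it in $L^2(\{|y|<2^{m+1}\})$. In the elliptic case we omit it. Thus $\sigma_k^\xi=a\nabla\zeta_k-\pi_kI$ annihilates the gradients of test functions supported in $U$. A subsequence converges weakly to a divergence-free $\sigma^\xi$, whose projection onto $\Xi$ is $\bar a\xi$.

For $\varphi\in C_c^\infty(U)$, test the equation for $v_k$ with $\mathcal I(\varphi\zeta_k)$. By (2.3) and Rellich's theorem,

$$
\int\varphi\,\sigma_k:\nabla\zeta_k=-\int\sigma_k:(\zeta_k\otimes\nabla\varphi)+o(1)\longrightarrow\int\varphi\,\sigma:\xi .
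$$

In the same way, and because $\nabla v$ takes values in $\Xi$,

$$
\int\varphi\,\sigma_k^\xi:\nabla v_k\longrightarrow\int\varphi\,\bar a\xi:\nabla v.
$$

Since $a$ is symmetric, the two left-hand sides differ by $\int\varphi(\pi_k\operatorname{div}v_k-p_k\operatorname{div}\zeta_k)$. This tends to zero by (2.3) and the discrete divergence constraints. Hence $\sigma=\bar a\nabla v-p^*I$, and the limit satisfies

$$
-\operatorname{div}(\bar a\nabla v)+\nabla p^*=0,\qquad\operatorname{div}v=0\quad\text{in }U. \tag{2.10}
$$

In the elliptic case the pressure and the constraint are absent.

*An estimate for the limit.* Extend $\bar a$ by zero on $\Xi^\perp$. By (2.1), the symbol of the constant-coefficient system (2.10) is uniformly invertible on the unit sphere. Its fundamental solution is therefore smooth away from the origin, with bounds uniform in $\bar a$. Its blocks are homogeneous of degrees $2-d$, $1-d$ and $-d$, apart from a logarithm in the first block when $d=2$.

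Let $g$ be a smooth right-hand side for this system, supported in $W=\{1/2<|y|<4\}$, with $\|g\|\le1$. Convolve $g$ with the fundamental solution. From the result, subtract the Taylor polynomials at the origin of degree $\gamma$ for the velocity and $\gamma-1$ for the pressure. These polynomials solve the homogeneous system, so the remainder $z$ is still a solution with right-hand side $g$.

The velocity part of $z$ is $O(|y|^{\gamma+1})$ near the origin and $O(|y|^\gamma)$ at infinity. Its gradient and the pressure part are of one order less. Thus

$$
[\![z]\!]_{S_{-m},2^{-m}}\le C2^{-m(s+1/2)},\qquad [\![z]\!]_{S_m,2^m}\le C2^{m(s-1/2)} .
$$

Write $u^*=(v,p^*)$. By weak lower semicontinuity, $[\![u^*]\!]_{S_{\pm m},2^{\pm m}}\le C2^{\mp sm}$.

Choose $\chi\in C_c^\infty(U)$ equal to one between $S_{-m}$ and $S_m$, with $|\nabla\chi|\le C/|y|$. Test the equation for $z$ with $\chi u^*$, test (2.10) with $\chi z$, and subtract. Only terms containing $\nabla\chi$ remain, so

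$$
\Big|\int u^*\cdot g\Big|\le C\sum_{i=\pm m}[\![u^*]\!]_{S_i,2^i}[\![z]\!]_{S_i,2^i}\le C2^{-m/2}.
$$

Therefore $\|u^*\|_W\le C2^{-m/2}$, with $C$ independent of $m$.

The entries of $Y_0^Tu_k$ are fixed multiples of integrals of $v_k$ and $p_k^*$ over fixed cubes in $W$. They converge, and $\lim\|Y_0^Tu_k\|_2\le C2^{-m/2}$. We fix $m$ so that this is less than $1/4$. That contradicts the failure of (2.8), and the claim is proved.

*Counting irregular scales.* If $2^j\ge k$ and $4^j\tau\ge k$, we are in the elliptic case, and

$$
2^{sj}\|Y_j^Tu\|_2\le C(4^j\tau)^{-1/2}\max_{|i-j|\le1}\alpha_i .
$$

So these scales are also regular when $k$ is large. Fix such a $k$. Only boundedly many scales have $2^j<k$ or $1/k<4^j\tau<k$.

For the remaining scales we use the $2^d$ dyadic grids with cubes

$$
2^i\big([0,1)^d+\mathbf n+(-1)^i\mathbf t\big),\qquad \mathbf n\in\mathbb Z^d,
$$

one for each $\mathbf t\in\{0,1/3\}^d$. Every open cube of side at most $2^i/3$ lies in a cube of side $2^i$ from one of these grids. Hence one of them supplies a cube $R$ with the size and the inclusion required in (2.9). If $R$ is good, or does not meet $\Omega$, then $j$ is regular.

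The number of irregular scales at $x$ is thus at most $C+\sum1_R(x)$, where the sum runs over the bad cubes of side at most $Cn$. For each grid, two applications of Lemma 2.3 give

$$
\int\Big(\sum_{R\text{ bad}}1_R\Big)^2\le2\sum_{R\text{ bad}}\ \sum_{\substack{R'\subset R\\R'\text{ bad}}}|R'|\le Cn^d .
$$

We have proved:

**Proposition 2.4.** *There is an $m$ such that the number of irregular scales at $x$ is bounded by a function $\nu(x)$ with $\int_{\Omega_0}\nu^2\le CN$.*

Now let $t\subset\Omega_0$ be a cube of side $\ell=2^{j_0}\ge\ell_0$, and let $x\in t$. For a vector $f$ supported on the nodes of $t$, put $u=A^\dagger f$. We impose three groups of linear conditions on $f$.

1. The entries of $f$ sum to zero in each component, including the pressure, and $v$ has mean zero on $U_0=\{|y-x|<2^{m+3}\ell\}$. Then $Au=f$. Poincaré's inequality bounds the velocity load by $C\ell\|f\|_2\|\nabla w\|$ for $w\in V$. Stability and a second use of Poincaré's inequality give $\|u\|_{U_0}\le C\ell^2\|f\|_2$.

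2. $Y^Tu=0$, where $Y$ is given by Lemma 2.2 for
$$U=\{y:|y-x|<2^{m+2}\ell,\ \operatorname{dist}(y,t)>\ell/2\}.$$
Then $\|u\|_U\le C\ell^32^{-J}\|f\|_2$. By an inverse inequality,
$$\alpha_j\le C\ell^{s+3}2^{-J}\|f\|_2\qquad(j_0<j\le j_0+m). \tag{2.11}$$

3. $Y_j^Tu=0$ for each irregular $j>j_0+m$.

By (2.7) and (2.8), every $j>j_0+m$ now satisfies

$$
\alpha_j\le\tfrac12\max_{|i-j|\le m}\alpha_i .
$$

This includes the scales with $2^j>n$, where $\alpha_j=0$. A positive maximum of $\alpha_j$ over $j>j_0$ can therefore be attained only in the range of (2.11). So (2.11) holds for all $j>j_0$.

It follows that the coefficients of $u$ at nodes in $S_j$, $j\ge j_0+2$, have Euclidean norm at most $C2^{(1-s)j}\ell^{s+3}2^{-J}\|f\|_2$. The other nodes at distance at least $\ell$ from $t$ are covered by the bound on $U$. Since $s\ge\mu+2$, we may sum over the shells with weights $2^{\mu j}$. Taking $J\asymp\log(\ell/\epsilon)$ gives the rank bound.

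**Proposition 2.5.** *Let $0<\epsilon<1$. The vectors supported in $t$ have a subspace of codimension at most $C(\log^d(\ell/\epsilon)+\nu(x))$ on which*

$$
\sum_{i:\ \operatorname{dist}(x_i,t)\ge\ell}\operatorname{dist}(x_i,t)^{2\mu}\,|(A^\dagger f)_i|^2\le\epsilon^2\|f\|_2^2 .
$$

### 2.4. Approximation of the inverse

Subdivide $\Omega_0$ dyadically into half-open boxes, down to leaves of side $\ell_0$. We identify each box with the indices of its nodes. Two boxes of equal size are *neighbours* if their closures meet. They form an *admissible pair* if they are not neighbours but their parents are.

Each index pair $(i,j)$ belongs either to neighbouring leaves or to exactly one admissible pair. If that pair has side $\ell$, then $\ell\le|x_i-x_j|\le4\ell$.

For a box $t$, form a matrix $X_t$ as follows. For every admissible pair $(t_1,t')$ with $t_1\supseteq t$, take the submatrix $A^\dagger_{tt'}$ multiplied by $\operatorname{side}(t_1)^\mu$, and place these submatrices side by side. By Proposition 2.5, the symmetry of $A^\dagger$ and the minimax principle, the number of singular values of $X_t$ exceeding $\epsilon$ is at most

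$$
r_t=C\min\{\ell^d,\log^d(\ell/\epsilon)\}+C\inf_t\nu . \tag{2.12}
$$

We build nested orthonormal bases from the leaves upwards. At a leaf, let $U_t=I$. At any other box, let $\widehat U_t$ be the block diagonal matrix of its children's bases. Let $T_t$ contain the left singular vectors of $\widehat U_t^TX_t$ whose singular values exceed $\epsilon$, and set $U_t=\widehat U_tT_t$. Then $U_t$ has at most $r_t$ columns.

The projector $I-U_tU_t^T$ is the sum of the mutually orthogonal projectors $\widehat U_c\widehat U_c^T-U_cU_c^T$, over the non-leaf boxes $c\subseteq t$. The rows of $X_t$ belonging to $c$ form a submatrix of $X_c$. Each of these at most $C\ell^d$ projectors therefore contributes an error of at most $\epsilon$, and

$$
\|(I-U_tU_t^T)X_t\|_2\le C\epsilon\ell^{d/2}.
$$

Define $G=A^\dagger$ on neighbouring leaves, and on admissible pairs put

$$
G_{tt'}=U_t\,(U_t^TA^\dagger_{tt'}U_{t'})\,U_{t'}^T .
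$$

Then $G$ is symmetric, and

$$
\|A^\dagger_{tt'}-G_{tt'}\|_2\le C\epsilon\ell^{d/2-\mu}=C\epsilon\ell^{-M}.
$$

With $\epsilon=c\eta$ this gives (1.4).

We store only the matrices $T_t$, the coupling matrices $U_t^TA^\dagger_{tt'}U_{t'}$ and the leaf blocks. A product $Gf$ consists of an upward pass with the $T_t^T$, multiplication by the coupling and leaf blocks, and a downward pass with the $T_t$. Each box has boundedly many children and admissible partners, so storage and work are at most $C\sum_tr_t^2$. By (2.12) and Proposition 2.4,

$$
\sum_tr_t^2\le C\sum_{\ell=\ell_0,2\ell_0,\dots}\frac N{\ell^d}\Big(\min\{\ell^{2d},\log^{2d}(\ell/\epsilon)\}+1\Big)\le CN\log^d(2/\eta).
$$

The two passes use matrices with orthonormal columns, and all other blocks have norm at most $Cn^2$. Rounding errors are thus magnified by at most a fixed power of $N$. This establishes our main result.

**Theorem 2.6.** *Let $A$ be the matrix of (2.2), under the assumptions at the start of Section 2. For every $M>0$ and $0<\eta<1$ there is a symmetric matrix $G$ with*

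$$
|(A^\dagger-G)_{ij}|\le\eta\,(1+|x_i-x_j|)^{-M}\qquad\text{for all }i,j .
$$

*It is stored in $CN\log^d(2/\eta)$ numbers and applied in as many operations. Arithmetic with $O(\log(N/\eta))$ digits suffices to compute $Gf$ to within $\eta\|f\|_2$.*

### 2.5. Computing the approximation

The construction does not require the dense inverse. We first recover its admissible blocks in low-rank form, working from large boxes to small ones. This is a deterministic version of the peeling method of [18]. Below, "polylog" means a fixed power of $\log(N/\eta)$.

Suppose the admissible blocks of side greater than $\ell$ are known with errors at most $\mathcal E$. Let a vector $y_c$ be given on each box $c$ of side $\ell$. Colour these boxes by their positions modulo 8. For each colour, apply $A^\dagger$ to the sum of its vectors and subtract the contributions of the known blocks.

On a box $t$, the surviving terms come from the children of the neighbours of the parent of $t$. These boxes have distinct colours. For every other $c$, the matrix $A^\dagger_{tc}$ is part of a known block. So $8^d$ solves give all products $A^\dagger_{tc}y_c$ with $\operatorname{dist}(t,c)\le4\ell$, to within $N^C\mathcal E\max\|y_c\|_2$.

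For an admissible pair $(t',t)$, let $Y$ be the matrix of Lemma 2.2 for the unit neighbourhood of $t'$. In the version with $p$, its columns are explicit local averages or nodal values. For $f\perp e$ supported in $t$,

$$
\|A^\dagger_{t't}f\|_2\le C\|Y^TA^\dagger f\|_2+N^C2^{-J}\|f\|_2 . \tag{2.13}
$$

Split the columns of $Y$ by boxes and use the procedure above to compute the rows $t$ of $A^\dagger Y$, simultaneously for all pairs. Let $W$ be an orthonormal basis for the span of the computed columns and $e|_t$. A second round computes $A^\dagger_{t't}W$. By (2.13), the computed product $(A^\dagger_{t't}W)W^T$ approximates $A^\dagger_{t't}$ to within $N^C(\mathcal E+2^{-J})$. The leaf blocks are found in the same way, using coordinate vectors.

There are $O(\log N)$ levels. Taking $J=C(\log^2N+\log(1/\eta))$ makes the errors in all $X_t$ smaller than $\epsilon$, and those in all blocks smaller than $\epsilon n^{-M}$. Solves with error $2^{-J}$ are accurate enough.

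We then carry out Section 2.4 with threshold $2\epsilon$, computing one block from each symmetric pair. The rank and error bounds are unchanged up to constants. Since the right factors $W$ have orthonormal columns, they can be dropped from $X_t$ without changing its nonzero singular values or their left singular vectors. This leaves polylog many columns. Hence:

**Proposition 2.7.** *A matrix $G$ as in Theorem 2.6 can be computed deterministically, in exact arithmetic, from polylog many solves with $A$ and $N\cdot\mathrm{polylog}$ further operations. Each solve needs $O(\log^2N+\log(1/\eta))$ correct digits.*

### 2.6. Higher accuracy with longer numbers

If only arithmetic operations are counted, any polynomial accuracy is available at linear cost. The construction combines marching [3] with a perturbation of the kind used in approximate matrix multiplication [6]. Its interest is theoretical, because it needs long numbers.

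Let $A_1,\dots,A_w$ be invertible $w\times w$ matrices, each with $O(w)$ nonzero entries and inverse of norm at most $b_0$. We couple the independent systems $A_iy_i=f_i$ into a cycle:

$$
A_iy_i-\varepsilon y_{i+1}=f_i,\qquad y_{w+1}=y_1 . \tag{2.14}
$$

For $0<\varepsilon\le1/(2b_0)$, this changes the solution operator by at most $2\varepsilon b_0^2$.

To solve (2.14), run the recurrence $y_{i+1}=\varepsilon^{-1}(A_iy_i-f_i)$ from $y_1=0$. Multiplying the final vector by the precomputed matrix

$$
(I-\varepsilon^{-w}A_w\cdots A_1)^{-1}
$$

gives the true $y_1$. This inverse exists because all singular values of the scaled product are at least 2. A second run gives the other $y_i$. The total is $O(w^2)$ operations for $w^2$ unknowns.

Now fix a target accuracy $N^{-b}$, and let constants depend on $b$. In the Stokes case, subtract $\sigma=N^{-b'}$ from the pressure diagonal of $A$, with $b'$ large, and call the result $\widetilde A$. In the elliptic case let $\widetilde A=A$. Since $e^\perp$ is invariant under $\widetilde A$,

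$$
\|\Pi\widetilde A^{-1}\Pi-A^\dagger\|_2\le C\sigma n^4 .
$$

Every principal submatrix of $\widetilde A$ has an inverse of norm at most $N^C$. Indeed, after the pressure rows are negated, its symmetric part is at least $\min\{cn^{-2},\sigma\}I$.

The perturbation adds only $C\sigma\|p\|^2_{\Lambda\square}\le C\rho^{-1}E^2$ to (2.4), and does not affect (2.5). So Lemmas 2.1 and 2.2 hold for $\widetilde A$. The peeling procedure then gives a blockwise approximation of $\widetilde A^{-1}$, with polylog ranks, to any polynomial accuracy. Each index belongs to $O(\log N)$ blocks. The principal submatrix on any index set $\Gamma$ can therefore be applied in at most $L|\Gamma|$ operations, where $L$ is a fixed power of $\log N$.

Cut $\Omega_0$ into boxes of side about $L$. Let $\Gamma$ contain the nodes within distance 1 of their faces, and let $O$ contain the others. Then $|\Gamma|\le CN/L$, the matrix $\widetilde A_{OO}$ is block diagonal, and

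$$
\widetilde A^{-1}=\begin{bmatrix}\widetilde A_{OO}^{-1}&0\\0&0\end{bmatrix}
+\begin{bmatrix}-\widetilde A_{OO}^{-1}\widetilde A_{O\Gamma}\\I\end{bmatrix}
(\widetilde A^{-1})_{\Gamma\Gamma}
\begin{bmatrix}-\widetilde A_{\Gamma O}\widetilde A_{OO}^{-1}&I\end{bmatrix}.
$$

The middle factor costs $O(N)$ operations. Pad the blocks of $\widetilde A_{OO}$ with identities to a common size $w\asymp L^d$, and group them into cycles (2.14), padding the last cycle if necessary. With $\varepsilon$ a sufficiently high power of $1/N$, the interior solves also reach any polynomial accuracy in $O(N)$ operations.

All intermediate values and error amplifications are at most $N^{Cw}$. The transpose is applied by reversing the cycles, so we may symmetrize the result. We obtain:

**Theorem 2.8.** *Under the assumptions of Theorem 2.6, for every fixed $b$ there is a symmetric $G$ with $\|A^\dagger-G\|_2\le N^{-b}$ that is applied in $O(N)$ operations on numbers with polylogarithmically many digits. The set-up takes polylogarithmically many solves with $\widetilde A$ and $N\cdot\mathrm{polylog}$ further operations.*

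## 3. Results for the forward and control problems

We return to the original length scale. Take $M=d+1$ in Theorem 2.6, and replace $G$ by $\Pi G\Pi$. Summing the entrywise bound along rows and columns gives

$$
\|A^\dagger-G\|\le C\eta,\qquad\|\Pi-AG\|\le C\eta \tag{3.1}
$$

in the 1-, 2- and $\infty$-norms. For a small fixed $\eta$, the simple iteration defined by $G$ therefore contracts in all three norms on $e^\perp$, at $O(N)$ cost per step. By (1.3), $G^2$ is an optimal preconditioner for $A^2$.

**Example 3.1** (forward problem). For the Stokes matrix, put $\mathcal D=\operatorname{diag}(I,h^{-1}I)$. Then $A=h^{2-d}\mathcal D\mathcal K\mathcal D$, and we set $\mathcal G=h^{2-d}\mathcal DG\mathcal D$.

Let $(v_h,p_h)$ be the finite element solution for a body force $f\in L^2$, with the pressure normalized by $\Pi$. By (3.1), a single application of $\mathcal G$ gives $(\tilde v,\tilde p)$ with

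$$
\|v_h-\tilde v\|+h\|\nabla(v_h-\tilde v)\|+h\|p_h-\tilde p\|\le C\eta h^2\|f\| .
$$

The same velocity bound holds in the elliptic case. This is the algebraic accuracy that full multigrid attains under $H^2$ regularity, which is not assumed here.

**Example 3.2** (elliptic control). For distributed control of a diffusion or elasticity problem, with stiffness matrix $K$ and mass matrix $Q$, the Schur complement is $S=KQ^{-1}K+\beta^{-1}Q$. Put $K_\beta=K+\beta^{-1/2}Q$. Pearson and Wathen [22] showed that

$$
S\le K_\beta Q^{-1}K_\beta\le2S .
$$

If $\tau=h^2\beta^{-1/2}\le1$, Theorem 2.6 applies to $h^{2-d}K_\beta$. Otherwise $K_\beta$ has bounded condition number, and a fixed number of Chebyshev steps suffices. Since $Q$ also has bounded condition number, in either case we obtain a symmetric $G_\beta$ with $\|I-K_\beta G_\beta\|_{Q^{-1}}\le\eta$. Applying (1.3) in this norm gives:

**Corollary 3.3.** *In the elliptic case, fix $0<\eta<1$. For every $h$, every $\beta>0$ and every coefficient satisfying (2.1), the eigenvalues of $G_\beta QG_\beta S$ lie in $[\frac12(1-\eta)^2,(1+\eta)^2]$. The preconditioner $G_\beta QG_\beta$ is applied in $O(N)$ operations, uniformly in $\beta$.*

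**Example 3.4** (Stokes control). Consider (1.2), with the multiplier restricted to $e^\perp$. Up to a common factor, the norms $\|f\|_{\mathcal Q^{-1}}$ and $\|\mathcal Df\|_2$ are equivalent with distortion at most $C\omega$, where

$$
\omega=\max\{\sqrt\delta/h,\ h/\sqrt\delta\}.
$$

Hence, for $f\perp e$,

$$
\|f-\mathcal K\mathcal Gf\|_{\mathcal Q^{-1}}\le C\omega\,\|A^\dagger-G\|_2\,\|f\|_{\mathcal Q^{-1}} . \tag{3.2}
$$

The inverse of the compression of $\mathcal Q^{-1}$ to $e^\perp$ is

$$
\mathcal Q_0=\mathcal Q-\frac{\mathcal Qee^T\mathcal Q}{e^T\mathcal Qe}.
$$

We define $S_0^{-1}=\mathcal G\mathcal Q_0\mathcal G$ on $e^\perp$. If the factor in (3.2) is at most $\eta<1$, then the eigenvalues of $S_0^{-1}\mathcal K\mathcal Q^{-1}\mathcal K$ lie in $[(1-\eta)^2,(1+\eta)^2]$. Stability of the discrete Stokes problem gives

$$
\operatorname{diag}(Q_v,0)\le C(1+\delta)\,\mathcal K\mathcal Q^{-1}\mathcal K,
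$$

which bounds the other term of $S$. We conclude:

**Corollary 3.5.** *In the Stokes case, fix $0<\eta<1$. There is a preconditioner $S_0^{-1}$, applied in $O(N)$ operations, such that on $e^\perp$*

$$
\lambda(S_0^{-1}S)\subset\Big[(1-\eta)^2,\ (1+\eta)^2\big(1+C(1+\delta)/\beta\big)\Big]
$$

*in each of the following situations:*

1. *$\delta\asymp h^2$, using Theorem 2.6 and $O(\log N)$ digits;*
2. *$N^{-b}\le\delta\le N^b$ for a fixed $b$, using Theorem 2.8 and polylogarithmically many digits.*

Combine either corollary with Chebyshev approximations of the mass matrices. The eigenvalue bounds for block diagonal preconditioners [23, Section 2.1] then give a MINRES convergence rate independent of $h$, at linear cost per iteration. In Example 3.2 the rate is also independent of $\beta$.

## 4. Conclusions

We have shown that preconditioners which can be squared exist at linear cost for symmetric elliptic and Stokes problems with rough coefficients of bounded contrast. At a typical point, such a coefficient behaves like a constant one at all but boundedly many scales. Each exceptional scale adds only boundedly many vectors to the far-field basis.

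The results have limits. The constants in Theorem 2.6 come from a compactness argument, so they are not explicit, and they depend on the contrast. The set-up is not of linear cost, so the gain is in repeated applications. For Stokes control with fixed $\delta$, our linear operation count needs extended precision, and we have not shown that $O(\log N)$ digits suffice on general meshes. We report no numerical experiments.
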